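\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\sg}[1]{\left\|#1\right\|_{\psi_2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Lop}{\mathsf{L}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\expit}{\mathrm{expit}}

\begin{document}

\title{Honest inference for a double-robust estimand\\
when both high-dimensional working models\\ may be arbitrarily wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With low-dimensional working models, a double-robust analysis has two guarantees. Its confidence interval covers a fixed estimand even when both models are wrong, and that estimand is the average treatment effect when either model is right. In high dimensions the first guarantee has required sparsity of the wrong models' limits. We show that, for a bounded outcome, it requires no assumption on the law of the data. For working models of metric dimension $d$, we construct an estimand that does not depend on the sample size $n$, and a Wald interval of length $O_P(n^{-1/2})$ that is valid for it uniformly over all laws, provided $d/\sqrt n\to0$. Under positivity, the estimand differs from the causal parameter by at most a constant times the product of the two misspecification errors. No efficiency is lost when both models are right. For $s$-sparse models with $p$ bounded covariates and coefficients at most $p$ in size, the condition is $s\log p/\sqrt n\to0$, and it cannot be relaxed when $p\ge s^3$. The proof rests on a general equivalence with universal constants. Any bounded estimator that is sub-Gaussian at the root-$n$ scale on a model can be made leave-one-out stable on every data set, at a constant loss in accuracy. Conversely, such stability implies sub-Gaussian concentration under every law. The construction takes exponential time, so the results concern statistical possibility.
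\end{abstract}

\section{Introduction}

The average treatment effect (ATE) of a binary treatment is the difference $E\{Y(1)\}-E\{Y(0)\}$ between two counterfactual means. In observational studies it is often estimated by a double-robust (DR) estimator. This combines a working model $\cA$ for the propensity score with a working model $\cB$ for the outcome mean, and is consistent when either is correct. When there are many covariates, the models are typically sparse regressions fitted with regularisation (Farrell, 2015). The analyst cannot be sure that either model holds, and so needs to know what the reported standard error means if neither does.

For low-dimensional models the answer is classical (Huber, 1967; White, 1982). Under regularity conditions, the sandwich interval covers the probability limit of the estimator whether or not the models are correct. The models are needed only to identify that limit with the ATE. The bias-reduced estimator of Vermeulen and Vansteelandt (2015) makes this especially simple, since its variance is unaffected by the fitting of the models. Avagyan and Vansteelandt (2017) sought the same pair of guarantees in high dimensions. They obtained it for a penalised bias-reduced estimator, provided that the limits of both fitted coefficient vectors have $o(\sqrt n/\log p)$ non-zero entries. This proviso is itself a modelling assumption, and it cannot simply be dropped. If the covariates are stratum indicators, the limit equals the ATE under every law with positivity. With enough strata, it then cannot be estimated uniformly well (Robins and Ritov, 1997).

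Later work has greatly improved inference when one model is correct. Tan (2020) and Smucler et al.\ (2019) allow the other model to be wrong with a sparse limit. Athey et al.\ (2018) and Wang and Shah (2024) allow a designated nuisance function to be arbitrary, and Liu et al.\ (2023) allow either one to be. Gu (2026) obtains an error of order $n^{-1/2}$ plus the product of two misspecification errors plus a squared stochastic error, for general function classes in the partially linear model, and gives extensions to the ATE. Bonvini et al.\ (2024) and van der Laan et al.\ (2024) treat general learners. These results do not give valid standard errors under an arbitrary law. Assumption-lean inference (Vansteelandt and Dukes, 2022) defines its estimands without a model, but still needs convergence rates for the nuisance estimators. Conditioning on a training sample avoids such conditions (Rinaldo et al., 2019), but makes the target random, so that two studies of one population estimate different quantities.

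In this article we recover both classical guarantees in high dimensions, for bounded outcomes. We construct a fixed estimand that admits root-$n$ Wald inference uniformly over \emph{all} laws. Under positivity, it equals the causal parameter when either working model is correct. For sparse models with bounded covariates, the only size condition is $s\log p=o(\sqrt n)$. Here $s$ is chosen by the analyst, and nothing about the true law needs to be sparse.

The difficulty is to keep the variance of order $1/n$ outside the models, with a constant that does not grow with their dimension. An asymptotic expansion on the models is not enough for this (Proposition \ref{prop:tail}). We show that sub-Gaussian tails on the models are enough, for any bounded estimator and any model. The reason is that such tails can be converted into leave-one-out stability on every data set, and back.

Section \ref{sec:background} fixes the setting and Section \ref{sec:proposal} describes the construction. Section \ref{sec:asympt} states the main results and proves the equivalence between concentration and stability. Section \ref{sec:further} treats sparse models and the sharpness of the conditions. Section \ref{sec:discussion} discusses limitations, and the two appendices complete the proofs.

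\section{Stabilised Bias-Reduced Double-Robust Estimation}

\subsection{Background}\label{sec:background}

Let $O_i=(X_i,A_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ with law $P$. The covariate $X$ lies in an arbitrary measurable space, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $\pi_0(X)=P(A=1|X)$ and $m_0(X)=E(Y|A=1,X)$. Fix $\delta\in(0,1/3]$, and say that $P$ obeys \emph{positivity} if $\pi_0(X)\ge\delta$ almost surely. For such laws put $\mu_0=E\{m_0(X)\}$. This equals $E\{Y(1)\}$ under consistency and no unmeasured confounding. The DR estimating function is
\[
U(m,\pi)=m(X)+\frac{A}{\pi(X)}\{Y-m(X)\},
\]
and $\mathrm{Var}\{U(m_0,\pi_0)\}$ is the nonparametric efficiency bound for $\mu_0$.

The working models $\cA$ and $\cB$ are non-empty sets of measurable functions of $X$, with values in $[\delta,1]$ and $[0,1]$ respectively. They have \emph{dimension at most $d$}, for an integer $d\ge1$, if for every $n\ge d^2$ each of them contains a $1/n$-net in the supremum norm with at most $(en/d^2)^d$ elements. Their misspecification is measured by
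\[
\Delta_\cA=\inf_{\pi\in\cA}\|\pi-\pi_0\|_{L_2(P)},\qquad
\Delta_\cB=\inf_{m\in\cB}\|m-m_0\|_{L_2(P)} .
\]

We use the sub-Gaussian norm $\sg{Z}=\inf\{t>0:E e^{Z^2/t^2}\le2\}$ and its standard properties (Vershynin, 2018, Propositions 2.5.2 and 2.6.1). Up to universal constants, $\sg Z\le t$ is equivalent to $P(|Z|>tx)\le2e^{-x^2}$ for all $x>0$. For centred $Z$ it is also equivalent to $Ee^{\lambda Z}\le e^{t^2\lambda^2}$ for all $\lambda$. The norm dominates a multiple of the $L_4$ norm and is not increased by conditional expectation. Averaging $k$ i.i.d.\ centred variables multiplies it by at most $C/\sqrt k$. The letter $C$ denotes a universal constant and $C_\delta$ a constant depending only on $\delta$. Their values may change between occurrences.

Let $\theta^*$ be a real functional defined on all laws, and let $N$ be a reference sample size. We call $(\hat\theta_n,\hat\sigma_n)$ \emph{honest for $\theta^*$ with constant $C_0$ as $n/N\to\infty$} if there are numbers $\sigma_n(P)\le C_0$ such that the following hold uniformly over all laws $P$.
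\begin{enumerate}
\item[(H1)] $\|\hat\theta_n-\theta^*(P)\|_{\psi_2}\le C_0/\sqrt n$ for large $n/N$, and $E\hat\theta_n-\theta^*(P)=o(n^{-1/2})$.
\item[(H2)] The bounded Lipschitz distance between the law of $\sqrt n\{\hat\theta_n-\theta^*(P)\}$ and the centred normal law with variance $\sigma_n(P)^2$ tends to zero.
\item[(H3)] $\hat\sigma_n-\sigma_n(P)\to0$ in probability, and $\hat\theta_n\pm1.96\,\hat\sigma_n/\sqrt n$ covers $\theta^*(P)$ with probability at least $0.95-o(1)$.
\end{enumerate}
Coverage then tends to the nominal level whenever $\sigma_n(P)$ stays away from zero.

\subsection{Proposal}\label{sec:proposal}

The construction has three stages. The first gives an estimator that behaves well near the working models. The second makes it concentrate under every law. The third removes the bias caused by the second and fixes the estimand.

\emph{Sequential bias reduction.} Put $M=1/\delta$ and $a=1/\pi$. The derivatives of $U$ with respect to $m$ and $a$ are $1-Aa$ and $A(Y-m)$. Bias-reduced estimation makes them orthogonal to the directions in the working models. We enforce this one observation at a time, using the defensive forecasting device of Vovk et al.\ (2005).

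At step $t$ we choose $\eta_t=(a_t,m_t)\in\mathcal K=[1,M]\times[0,1]$ from $O_1,\dots,O_{t-1}$ and $X_t$. A \emph{test} $j$ consists of a sign, a derivative $r_t\in\{1-A_ta_t,\ A_t(Y_t-m_t)\}$, and a direction
\[
h_t=1/\bar\pi(X_t)-a_t\qquad\text{or}\qquad h_t=\bar m(X_t)-m_t ,
\]
where $\bar\pi$ and $\bar m$ range over the $1/n$-nets of $\cA$ and $\cB$. Put
\[
Z_{jt}=\pm h_tr_t,\qquad W_{jt}=\prod_{i\le t}(1+\kappa Z_{ji}),\qquad\kappa=1/(4M^3).
\]
Then
\[
\sum_jW_{j,t-1}Z_{jt}=V_1(\eta_t)(1-A_ta_t)+V_2(\eta_t)A_t(Y_t-m_t)
\]
for an affine map $V=(V_1,V_2)$ that is known before $(A_t,Y_t)$ is seen. By Brouwer's theorem, the map sending $\eta$ to the projection of $\eta+V(\eta)$ on $\mathcal K$ has a fixed point. Let $\eta_t$ be the lexicographically smallest one. It is a measurable function of $V$ and satisfies
\begin{equation}\label{eq:vi}
V(\eta_t)'(\eta-\eta_t)\le0\quad\text{for all }\eta\in\mathcal K .
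\end{equation}
The initial estimator is
\begin{equation}\label{eq:T}
T_n=\frac1n\sum_{t=1}^n\{m_t+A_ta_t(Y_t-m_t)\}.
\end{equation}

\emph{Stabilisation.} This stage applies to any sample space. A data set $D$ is a finite, possibly empty, sequence of observations. Its subsets are its subsequences, identified by their positions, and $D-i$ is $D$ without observation $i$. A statistic is a measurable real function on data sets of all lengths. We call a statistic $f$ \emph{$c$-stable} if
\[
\sum_{i\in D}\{f(D)-f(D-i)\}^2\le c^2\quad\text{for every data set }D .
\]
A \emph{random half} of $D$ keeps each observation independently with probability $1/2$. With $S$ a random half of $D$, define
\begin{equation}\label{eq:L}
\Lop f(D)=\log\int_0^\infty\Gamma\bigl\{\Pr(e^{f(S)}>y\mid D)\bigr\}\,dy,\qquad
\Gamma(q)=\exp\bigl\{1-\sqrt{\log(e/q)}\bigr\},
\end{equation}
where $\Gamma(0)=0$. The integral is a distorted expectation in the sense of Yaari (1987). It gives extra weight to the rare halves on which $f$ is large.

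Let $T$ be a function of $n$ observations with values in $[-1,1]$, let $c\ge1$, and put $\lambda=\sqrt n/(6c)$. Let $f(D)$ be $\lambda T$ evaluated at the first $n$ observations of $D$, or $0$ if $|D|<n$. The stabilised version of $T$ is
\begin{equation}\label{eq:R}
R=-\lambda^{-1}\Lop(-\Lop f).
\end{equation}
Smoothing upwards and then downwards follows the pattern of Lasry and Lions (1986).

\emph{The estimand and its interval.} We add to $R$ a truncated average of the differences $T-R$ over blocks of the data. This removes the bias near the models and preserves concentration elsewhere. The expectations of the corrected estimator, along an increasing sequence of sample sizes, are then joined into one functional by smooth clipping. We estimate this functional on independent batches and obtain the standard error from their spread. Appendix A gives the formulas.

\subsection{Asymptotic properties}\label{sec:asympt}

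Our main result for treatment effects follows. Its first part needs neither positivity nor any relation between $P$ and the working models.

\begin{theorem}\label{thm:ate}
Let $Y\in[0,1]$, and let $\cA$ and $\cB$ have dimension at most $d$. There is a functional $\mu^*$, defined on all laws and not depending on $n$, and there are estimators $(\hat\mu_n,\hat\sigma_n)$, with the following properties.
\begin{enumerate}
\item[(i)] $(\hat\mu_n,\hat\sigma_n)$ is honest for $\mu^*$ with constant $C_\delta$ as $n/d^2\to\infty$.
\item[(ii)] If $P$ obeys positivity, then $|\mu^*(P)-\mu_0|\le C_\delta\,\Delta_\cA\Delta_\cB$. In particular, $\mu^*(P)=\mu_0$ if either model is correct.
\item[(iii)] If $P$ obeys positivity and $\Delta_\cA=\Delta_\cB=0$, then $\sigma_n(P)^2\le\mathrm{Var}\{U(m_0,\pi_0)\}+o(1)$.
\end{enumerate}
All $o(1)$ terms are bounded by functions of $\delta$ and $n/d^2$ alone. The same holds for the ATE, with a pair of working models for each arm, positivity in both arms, the sum of the two products in (ii), and the efficiency bound for the ATE in (iii).
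\end{theorem}

Since the bounds involve only $\delta$ and $n/d^2$, the covariate space and the models may change with $n$. Theorem \ref{thm:ate} follows from two general results, which hold on any sample space. The first concerns a single sample size. We write $D_n$ for an i.i.d.\ sample of size $n$.

\begin{theorem}\label{thm:stable}
(a) If $f$ is $c$-stable, then $\sg{f(D_n)-Ef(D_n)}\le Cc$ for every law and every $n$.

(b) Let $T$ be a measurable function of $n$ observations with values in $[-1,1]$, and let $c\ge1$. The statistic $R$ in (\ref{eq:R}) is $9c/\sqrt n$-stable. For every law, every $\theta\in[-1,1]$ and every $b\ge0$,
\[
\sg{(|T(D_n)-\theta|-b)_+}\le\frac c{\sqrt n}
\quad\Longrightarrow\quad
\sg{(|R(D_{8n})-\theta|-b)_+}\le\frac{Cc}{\sqrt n}.
\]
\end{theorem}

Take $b=0$. Up to universal constants, a parameter in $[-1,1]$ can then be estimated on a model with sub-Gaussian error $c/\sqrt n$ if and only if it can be estimated there with mean absolute error $c/\sqrt n$ by a $c/\sqrt n$-stable statistic. Such a statistic concentrates at the same scale under every other law.

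Part (b) is related to the theorem of Soloff et al.\ (2024) that bagging stabilises any bounded statistic. With random halves, their stability constant is of the order of the range of the statistic, whereas ours is of the order of its standard error on the model. The privacy wrappers of Linder et al.\ (2025) also stabilise a black box by evaluating it on subsets, but their accuracy depends on its worst-case sensitivity to deletions. Part (a) is an exponential Efron--Stein inequality. The familiar versions (Boucheron et al., 2013) bound the effect of replacing an observation, or require deletion effects of one sign. Here deletion effects of either sign suffice.

The second result turns concentration into inference. Fix an integer $N\ge1$, a constant $c\ge1$, and a function $\epsilon:[1,\infty)\to(0,1]$ decreasing to zero. For $n\in\{N,2N,4N,\dots\}$, let $T_n$ be any estimator based on $n$ observations, with values in $[-1,1]$. Say that $(T_n)$ \emph{estimates $\theta\in[-1,1]$ within $b$ under $P$} if, for all these $n$,
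\begin{equation}\label{eq:hyp}
\sg{(|T_n-\theta|-b)_+}\le\frac c{\sqrt n},\qquad
|ET_n-\theta|\le b+\frac{c\,\epsilon(n/N)}{\sqrt n}.
\end{equation}

\begin{theorem}\label{thm:general}
For any such $(T_n)$ there is a functional $\theta^*$, defined on all laws and not depending on $n$, and there are estimators $(\hat\theta_n,\hat\sigma_n)$, with the following properties.
\begin{enumerate}
\item[(i)] $(\hat\theta_n,\hat\sigma_n)$ is honest for $\theta^*$ with constant $Cc$ as $n/N\to\infty$.
\item[(ii)] If $(T_n)$ estimates $\theta$ within $b$ under $P$, then $|\theta^*(P)-\theta|\le Cb$.
\item[(iii)] If it does so with $b=0$, then $\sigma_n(P)\le\sup_{k\ge k_n}\sqrt k\,\sd(T_k)+o(1)$, where $k_n/N\to\infty$.
\end{enumerate}
The ratio $k_n/N$ and the bounds on all $o(1)$ terms depend only on $c$, $\epsilon$ and $n/N$.
\end{theorem}

Thus an estimator that is sub-Gaussian and asymptotically unbiased on a model can be replaced by one that has both properties under every law, for an extension of the same parameter. These two properties are part of (H1), so they are also necessary for the conclusion. The constant $Cc$ does not involve $N$, which is what allows the model to grow with $n$.

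We prove Theorem \ref{thm:stable} here, as it is the key step. Theorems \ref{thm:general} and \ref{thm:ate} are proved in Appendices A and B.

\medskip
\textit{Proof of Theorem \ref{thm:stable}(a):} Take $c=1$. Among any $j$ observations of a data set, one changes $f$ by at most $j^{-1/2}$ when deleted. Deleting the elements of $W\setminus S$ in this greedy order gives
\begin{equation}\label{eq:holder}
|f(W)-f(S)|\le2\sqrt{|W\setminus S|},\qquad S\subset W .
\end{equation}

Fix a data set $D$ of length $2n$. For $n\le k\le2n$ and $W\subset D$ with $|W|\ge k$, let $u_k(W)$ be the average of $f$ over the subsets of $W$ of size $|W|-(k-n)$. Then $u_n=f$, and for $k>n$,
\begin{equation}\label{eq:rec}
u_k(W)=\frac1{|W|}\sum_{i\in W}u_{k-1}(W-i).
\end{equation}
Let $|W|>k$, and let $V$ be a uniform subset of $W$ of size $|W|-(k-n)$. Delete $i$ from $V$ if $i\in V$, and a uniform element otherwise. The result is a uniform subset of $W-i$ of size $|V|-1$. Jensen's inequality and stability at $V$ therefore give
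\begin{equation}\label{eq:ustable}
\sum_{i\in W}\{u_k(W)-u_k(W-i)\}^2\le1+\frac{k-n}{|V|}\le2 .
\end{equation}
As in (\ref{eq:holder}), it follows that $|u_k(W)-u_k(S)|\le3\sqrt{|W\setminus S|}$ for $S\subset W$ with $|S|=k$.

For $0<\lambda\le\sqrt n$ and $|S|=k$, define
\[
g_k(S)=\min_{S\subset W\subset D}\bigl\{u_k(W)+|W\setminus S|/\lambda\bigr\}.
\]
Then $g_{2n}(D)=u_{2n}(D)$ and $g_n(S)\ge f(S)-9\lambda/4$. Comparison with $W=S$ shows that any minimiser has $|W\setminus S|\le9\lambda^2$.

Let $k>n$, let $W$ be a minimiser, and put $x_i=u_{k-1}(W-i)-u_k(W)$ for $i\in W$. By (\ref{eq:rec}) and (\ref{eq:ustable}),
\[
\sum_{i\in W}x_i=0,\qquad\sum_{i\in W}x_i^2\le2,\qquad|u_{k-1}(W)-u_k(W)|\le\sqrt{2/n}\le2/\lambda .
\]
Hence $\sum_{i\in S}x_i=-\sum_{i\in W\setminus S}x_i\le5\lambda$. For $i\in S$, both $W-i$ and $W$ are candidates in the definition of $g_{k-1}(S-i)$, so
\[
g_{k-1}(S-i)-g_k(S)\le\min(x_i,\,3/\lambda).
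\]
Since $e^{\min(x,3)}\le1+x+2x^2$ for all real $x$, we obtain
\[
\frac1k\sum_{i\in S}e^{\lambda\{g_{k-1}(S-i)-g_k(S)\}}\le1+\frac{9\lambda^2}k\le e^{9\lambda^2/n}.
\]
Now delete $n$ uniformly chosen observations from $D$, one at a time, and call the remaining set $S$. Applying the last inequality at each step gives
\[
E\bigl[e^{\lambda\{f(S)-u_{2n}(D)\}}\mid D\bigr]\le e^{12\lambda^2}.
\]
This also holds for $\lambda>\sqrt n$, because $|f(S)-u_{2n}(D)|\le4\sqrt n$ by (\ref{eq:holder}). Replacing $f$ by $-f$ extends it to negative $\lambda$.

Finally let $D=D_{2n}$. Then $S$ and $D\setminus S$ are independent copies of $D_n$, and each is a uniform subset given $D$. By Jensen's and the Cauchy--Schwarz inequalities,
\[
Ee^{\lambda\{f(D_n)-Ef(D_n)\}}\le Ee^{\lambda\{f(S)-f(D\setminus S)\}}\le e^{48\lambda^2}.\qquad\Box
\]

\medskip
\textit{Proof of Theorem \ref{thm:stable}(b):} With $\ell=\log(e/q)\ge1$, we have $q\Gamma'(q)=\Gamma(q)/(2\sqrt\ell)$. Up to an additive constant, $\log\Gamma'(q)$ equals $\ell-\sqrt\ell-\frac12\log\ell$, which increases with $\ell$. So $\Gamma$ is increasing and concave, and $\Gamma(q)\ge q$. We establish three properties of $\Lop$ for an arbitrary statistic $f$.

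First,
\begin{equation}\label{eq:up}
\sum_{i\in D}\{\Lop f(D-i)-\Lop f(D)\}_+^2\le1 .
\end{equation}
Fix $D$ and $y$, and put $q_y(D)=\Pr(e^{f(S)}>y\mid D)$. If $q=q_y(D)$ is zero, so is each $q_y(D-i)$. Otherwise let $\zeta_i=1$ if $i\notin S$ and $\zeta_i=-1$ if $i\in S$, and let $v=E(\zeta\mid e^{f(S)}>y)$. Then $q_y(D-i)=q(1+v_i)$. By Jensen's inequality,
\[
e^{\|v\|^2}\le q^{-1}Ee^{v'\zeta}\le q^{-1}e^{\|v\|^2/2},
\]
so $\|v\|^2\le2\log(1/q)$. This is the level-one inequality (O'Donnell, 2014). By concavity,
\[
\Gamma\{q_y(D-i)\}-\Gamma(q)\le\Gamma(q)\,|v_i|/(2\sqrt\ell),
\]
and the right side has Euclidean norm at most $\Gamma(q)$. We integrate over $y$ and use Minkowski's inequality. The vector with entries $(e^{\Lop f(D-i)-\Lop f(D)}-1)_+$ then has norm at most one. Since $x\le e^x-1$, (\ref{eq:up}) follows.

Second, if $\sum_{i\in D}\{f(D)-f(D-i)\}_+^2\le1$ for all $D$, then the same is true of $\Lop f$. To see this, list the subsets $S^1,S^2,\dots$ of $D$ in decreasing order of $f$. Then $e^{\Lop f(D)}=\sum_kw_ke^{f(S^k)}$, where the weights $w_k=\Gamma(k2^{-|D|})-\Gamma\{(k-1)2^{-|D|}\}$ decrease in $k$. Read $S-i$ as $S$ when $i\notin S$, so that $S-i$ is a random half of $D-i$. The rearrangement inequality gives $e^{\Lop f(D-i)}\ge\sum_kw_ke^{f(S^k-i)}$. With probabilities $\nu_k\propto w_ke^{f(S^k)}$, Jensen's inequality yields
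\[
\Lop f(D)-\Lop f(D-i)\le\sum_k\nu_k\{f(S^k)-f(S^k-i)\}.
\]
As $\nu$ does not depend on $i$, the claim follows from the triangle inequality.

Third, $\Lop f(D)\ge E\{f(S)|D\}$, because $\Gamma(q)\ge q$. In the other direction, for a random data set $D$ and any real $x$,
\begin{equation}\label{eq:mean}
\sg{\{f(S)-x\}_+}\le1/2\quad\Longrightarrow\quad E\,\Lop f(D)\le x+2 .
\end{equation}
Indeed $\Pr\{f(S)>x+t\}\le2e^{-4t^2}$, so concavity of $\Gamma$ gives
\[
Ee^{\Lop f(D)-x}\le1+\int_0^\infty e^t\,\Gamma[\Pr\{f(S)>x+t\}]\,dt\le1+\int_0^\infty e^{1-t}dt\le e^2 .
\]

Now take $f$ and $\lambda$ as in (\ref{eq:R}), and put $F=\Lop f$. By (\ref{eq:up}), $-F$ satisfies the hypothesis of the second property. So the positive and the negative deletion effects of $\Lop(-F)$ each have norm at most one, and $R$ is $\sqrt2/\lambda$-stable. Note that $\sqrt2/\lambda\le9c/\sqrt n$.

Let $D=D_{8n}$, let $S$ be a random half of $D$, and let $S'$ be a random half of $S$. By Hoeffding's inequality, the event $|S'|<n$ has probability at most $e^{-n/4}$, so its indicator has sub-Gaussian norm at most $2/\sqrt n$. The hypothesis on $T$ thus gives
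\[
\sg{(|f(S')-\lambda\theta|-\lambda b)_+}\le\lambda(c+2)/\sqrt n\le1/2 .
\]
By the third property, $\lambda ER(D)\le EF(S)\le\lambda(\theta+b)+2$. Also $-F(S)\le E\{-f(S')|S\}$, so that $\sg{\{-F(S)+\lambda(\theta-b)\}_+}\le1/2$. Applying (\ref{eq:mean}) to $-F$ gives $\lambda ER(D)\ge\lambda(\theta-b)-2$. Hence $|ER(D)-\theta|\le b+12c/\sqrt n$, and part (a) completes the proof. $\Box$

\subsection{Further properties}\label{sec:further}

We first specialise Theorem \ref{thm:ate} to sparse regression. Let $X\in[-1,1]^p$, with $p\ge2$ and $1\le s\le p$. Let $\cA$ and $\cB$ consist of the functions
\[
\pi(X;\gamma)=\max[\delta,\expit\{\gamma'(1,X)\}],\qquad m(X;\beta)=\varphi\{\beta'(1,X)\},
\]
where $\gamma$ and $\beta$ have at most $s$ non-zero entries, each at most $p$ in absolute value. The link $\varphi$ is any 1-Lipschitz map into $[0,1]$, such as $\expit$ or the truncated identity. No eigenvalue condition is imposed on the covariates.

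\begin{proposition}\label{prop:sparse}
(a) These models have dimension at most $\lceil30\,s\log p\rceil$, so Theorem \ref{thm:ate} applies whenever $s\log p/\sqrt n\to0$.

(b) Suppose that $p\ge s^3$ and that $s\log p/\sqrt n$ does not tend to zero. Then no estimator of $\mu_0$ satisfies (H2) with bounded $\sigma_n(P)$, even if uniformity is required only over the laws with $\pi_0\in\cA$.
\end{proposition}

Part (b) adapts a mixture argument that is familiar from sparse linear regression (Cai and Guo, 2017). Together, the two parts show that validity under every law can be had at the same sparsity threshold as validity under a correct propensity score model.

\medskip
\textit{Proof:} (a) Rounding the coefficients to multiples of $1/(sn)$ gives $1/n$-nets with at most $\{(p+1)(2psn+1)\}^s\le(6p^3n)^s$ elements. For $d=\lceil30s\log p\rceil\le60p^2$ we have $d\ge s$ and $d\ge s\log(6p^3d^2)$. Hence $(6p^3n)^s\le(en/d^2)^d$ for $n\ge d^2$.

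(b) Pass to a subsequence on which $s\log p\ge c_0\sqrt n$, with $0<c_0\le1$. Then $p\to\infty$, and the inequality persists for large $n$ if we reduce $s$ to $\min(s,\lfloor\sqrt n\rfloor)$. Put $\rho^2=c_0/(6s\sqrt n)$, so that $s\rho\le1/2$ and $n\rho^2\le(\log p)/6$.

For $I\subset\{1,\dots,p\}$, let $X_I$ be the sum of the coordinates of $X$ in $I$. For $|I|=s$, define $P_I$ by taking $X$ uniform on $\{-1,1\}^p$, $Y$ binary and zero when $A=0$, and
\[
\pi_0(X)=\expit(\rho X_I),\qquad m_0(X)=1/\{4\pi_0(X)\}.
\]
Then $\pi_0\ge1/3$, so $\pi_0\in\cA$ and $m_0\le1$. Let $P_0$ be the law with $\rho=0$, for which $\mu_0=1/2$. Under $P_I$,
\[
\mu_0=\frac{1+\cosh^s\rho}4\ge\frac12+\frac{c_0}{48\sqrt n}.
\]
The likelihood ratio is $dP_I/dP_0=1+\omega t_I$, where $t_I=\tanh(\rho X_I/2)$ and $\omega=2A(1-Y)-(1-A)$. Under $P_0$, $\omega$ is independent of $X$ with mean $0$ and variance $3/2$. Given the coordinates in $I\cap I'$, the variables $t_I$ and $t_{I'}$ are independent. Their common conditional mean is an odd $(\rho/2)$-Lipschitz function of $X_{I\cap I'}$, so $E(t_It_{I'})\le\rho^2|I\cap I'|/4$.

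For independent uniform $I$ and $I'$, the chi-squared divergence of the mixture of the $P_I^n$ from $P_0^n$ is therefore at most
\[
Ee^{n\rho^2|I\cap I'|}-1\le(1+se^{n\rho^2}/p)^s-1\le\exp(p^{-1/6})-1\to0 .
\]
Here we bounded the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). But (H2) implies that the event $\hat\mu_n\le1/2+c_0/(96\sqrt n)$ eventually has probability above $1/2+c_1$ under $P_0$ and below $1/2-c_1$ under every $P_I$, for some $c_1>0$. This is a contradiction. $\Box$

\medskip
High-dimensional estimators are usually analysed through an expansion with a remainder of order $d/n$. Such an expansion cannot replace the tail condition in Theorem \ref{thm:general}.

\begin{proposition}\label{prop:tail}
Let a model consist of the Bernoulli laws with means $0$ and $1/d$, with parameter values $0$ and $1$ respectively. On this model the parameter can be estimated with root mean squared error at most $d/n$. Yet for $n\ge d$, any estimator of any extension of the parameter has worst-case root mean squared error at least $\frac16\sqrt{d/n}$ over the Bernoulli laws.
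\end{proposition}

\textit{Proof:} The sample maximum has root mean squared error at most $e^{-n/(2d)}\le d/n$ on the model. Suppose that an estimator of an extension has root mean squared error at most $r$ under each Bernoulli$(v)$ law, and let $g(v)$ be its mean. The Cram\'er--Rao inequality gives $|g'(v)|\le r\sqrt{n/\{v(1-v)\}}$. Hence $1-2r\le g(1/d)-g(0)\le4r\sqrt{n/d}$. $\Box$

\section{Discussion}\label{sec:discussion}

We have shown that, for bounded outcomes and working models of dimension $o(\sqrt n)$, the validity of a DR standard error can be separated entirely from the correctness of the models. Correct specification, sparsity and positivity are needed only to interpret the estimand. Theorems \ref{thm:stable} and \ref{thm:general} use nothing specific to treatment effects. They apply to any bounded estimator for which (\ref{eq:hyp}) can be verified on a model.

The estimand $\mu^*$ is a pseudo-true value, and the usual caution about such values applies (Andrews et al., 2026). It depends on the working models, on $\delta$ and on choices made in the construction. When both models are wrong it is generally not the causal parameter. Theorem \ref{thm:ate}(ii) quantifies the gap: under positivity, an assumed bound on $\Delta_\cA\Delta_\cB$ converts the interval into one for $\mu_0$.

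The procedure is not a practical algorithm. The nets have size exponential in $d$, the operator (\ref{eq:L}) involves all subsets of the data, and the $o(1)$ terms may vanish very slowly. The sparsity level must also be fixed in advance. We do not know whether the same guarantees can be obtained in polynomial time. Nor do we know whether sub-Gaussian tails on the model remain necessary if one asks only for a variance of order $1/n$ under every law.

\appendix
\section{Proof of Theorem \ref{thm:general}}

Treat $N$ consecutive observations as one unit, and count all sample sizes in units. Multiply all estimators, $\theta$ and $b$ by $\sqrt N/c$. For a power of two $k\ge8$, let $t_k$ be the rescaled $T_{Nk}$. Let $r_k$ be the rescaled statistic $R$ built from $T_{Nk/8}$, evaluated on the same $k$ units. By Theorem \ref{thm:stable}, $\sg{r_k-Er_k}\le Ck^{-1/2}$ under every law. When (\ref{eq:hyp}) holds, we also have
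\begin{equation}\label{eq:scaled}
\sg{(|t_k-\theta|-b)_+}+\sg{(|r_k-\theta|-b)_+}\le\frac C{\sqrt k},\qquad
|Et_k-\theta|\le b+\frac{\epsilon(k)}{\sqrt k}.
\end{equation}
From here on, all tuning sequences depend only on the function $\epsilon$.

\medskip
\emph{Step 1: removing the bias.} For a power of two $n\ge64$, let $K$ be the largest power of two not exceeding $\min\{\sqrt n,1/\epsilon(\sqrt n)\}$, and let $k=n/K$. Then $K$ is non-decreasing in $n$ and tends to infinity, $k\ge\sqrt n$, and $\epsilon(k)\le1/K$.

Split $n$ units into $K$ blocks. Let $Z_l$ be the value of $\sqrt k(t_k-r_k)$ on block $l$, and write $\bar Z,\bar t,\bar r$ for averages over the blocks. By (\ref{eq:scaled}), there is a universal $C_1$ such that $EZ_l^4\le C_1$ whenever (\ref{eq:hyp}) holds with $b\le k^{-1/2}$. Put $q(x)=\min(1,2C_1/x^4)$ and $\hat p_\pm(x)=K^{-1}\#\{l:\pm Z_l>x\}$, and define
\[
\Phi=\int_0^\infty\{\min(\hat p_+,q)-\min(\hat p_-,q)\}\,dx,\qquad G_n=\bar r+\Phi/\sqrt k .
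\]
Regard $\min\{\hat p_\pm(x),q(x)\}$ as a statistic of the list of the $Z_l$, with the divisor $K$ held fixed. Its deletion effects lie in $[0,1/K]$. They sum to at most $q(x)$, because the statistic is a concave function of the count. It is therefore $\sqrt{q(x)/K}$-stable. Since $\int\sqrt q<\infty$, $\Phi$ is $C/\sqrt K$-stable. Theorem \ref{thm:stable}(a) now gives
\begin{equation}\label{eq:Gconc}
\sg{G_n-EG_n}\le Cn^{-1/2}\quad\text{under every law.}
\end{equation}

Suppose that (\ref{eq:hyp}) holds with $b\le k^{-1/2}$. Where $q=1$ we have $(\hat p_\pm-q)_+=0$. Elsewhere $p_\pm=E\hat p_\pm\le q/2$, and so $(\hat p_\pm-q)_+\le(\hat p_\pm-p_\pm)^2/(2q)$. Thus $E(\hat p_\pm-q)_+\le\min(q,1/K)$. As $\bar Z=\int(\hat p_+-\hat p_-)$,
\[
\sqrt n\,E|G_n-\bar t|=\sqrt K\,E|\Phi-\bar Z|\le2\sqrt K\int_0^\infty\min(q,1/K)\,dx\le CK^{-1/4}.
\]
The fourth moment of $\sqrt K(\Phi-\bar Z)$ is bounded, so by H\"older's inequality its second moment tends to zero. Hence
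\begin{equation}\label{eq:Gvar}
\sqrt n\,\sd(G_n)\le\sqrt k\,\sd(t_k)+o(1).
\end{equation}
If instead (\ref{eq:hyp}) holds with $b>k^{-1/2}$, then $|\Phi|\le\int q\le C$ gives $|EG_n-\theta|\le b+Ck^{-1/2}\le Cb$. In both cases,
\begin{equation}\label{eq:Gbias}
|EG_n-\theta|\le C_2b+e_n/\sqrt n,\qquad e_n=C_2K^{-1/4},
\end{equation}
for a universal constant $C_2$.

\medskip
\emph{Step 2: the estimand.} Outside the model, $EG_n$ need not converge. We join its values across scales, in the spirit of Whitney's (1934) extension method. Choose a power of two $n_0\ge64$ with $e_{n_0}\le1/8$, and put $n_1=4n_0$. Let $n_{j+2}/n_{j+1}$ be the largest power of two not exceeding $1/(2e_{n_j})$. These ratios are at least $4$, are non-decreasing and tend to infinity. With $z_j=n_j^{-1/2}$ and $\ell_j=\log(z_{j+1}/z_{j+2})$, we have
\begin{equation}\label{eq:levels}
e_{n_j}z_j\le z_{j+2}/2,\qquad z_{j+1}\le z_j/2,\qquad\log2\le\ell_j\uparrow\infty .
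\end{equation}
Let $h_j$ be the odd function whose derivative is $1$ on $[0,z_{j+2}]$, is $0$ on $[z_{j+1},\infty)$, and equals $\log(z_{j+1}/x)/\ell_j$ in between. Then $|h_j|\le z_{j+1}/\ell_j$. Put
\[
g_j=E_PG_{n_j},\qquad F_j(y)=g_j+h_j(y-g_j).
\]
Each $F_j$ is 1-Lipschitz, and its range lies within $z_{j+1}/\ell_j$ of $g_j$. The closures of the ranges of $F_0\circ\dots\circ F_j$ are thus nested intervals that shrink to a point. This point is $\theta^*(P)$.

Under (\ref{eq:hyp}), we have $|g_j-\theta|\le C_2b+z_{j+2}/2$ by (\ref{eq:Gbias}) and (\ref{eq:levels}). The expression $g+h_j(y-g)$ is non-decreasing in both $g$ and $y$, and equals $y$ when $|y-g|\le z_{j+2}$. So every $F_j$ maps $[\theta-C_2b,\theta+C_2b]$ into itself. This interval therefore contains $\theta^*(P)$, which proves (ii).

\medskip
\emph{Step 3: estimation on one batch.} Let the batch size $\nu$ be a power of two with $n_J\le\nu<n_{J+1}$ and $J\ge1$, and put $z=\nu^{-1/2}$. For $j\le J$, let $\hat g_j$ be the average of $G_{n_j}$ over $\nu/n_j$ disjoint blocks. By (\ref{eq:Gconc}), the centred errors $\xi_j=\hat g_j-g_j$ satisfy $\sg{\xi_j}\le Cz$.

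Let $\tilde h_j=h_j$ for $j<J-1$, and let $\tilde h_{J-1}$ be the odd function with derivative $h_{J-1}'\{\max(|x|,z)\}$. Then $|\tilde h_{J-1}-h_{J-1}|\le z/\ell_{J-1}$. For each $j<J$, the derivative $\tilde h_j'$ lies in $[0,1]$ and has Lipschitz constant at most $2^{j+2-J}/(\ell_jz)$. Define
\[
y_J=g_J,\qquad y_j=g_j+\tilde h_j(y_{j+1}-g_j)\quad(j<J),
\]
and define $\hat y_j$ in the same way from the $\hat g_j$. By the Lipschitz property,
\begin{equation}\label{eq:trunc}
|y_0-\theta^*(P)|\le z_{J+1}/\ell_J+z/\ell_{J-1}\le2z/\ell_{J-1}.
\end{equation}
By the mean value theorem, $\hat y_j-y_j$ is a convex combination of $\xi_j$ and $\hat y_{j+1}-y_{j+1}$. Hence $|\hat y_j-y_j|\le\xi_j^*:=\max_{j\le i\le J}|\xi_i|$. With the non-random slopes $w_j=\tilde h_j'(y_{j+1}-g_j)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\hat y_j-y_j=(1-w_j)\xi_j+w_j(\hat y_{j+1}-y_{j+1})+\rho_j,\qquad
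|\rho_j|\le\frac{2^{j+3-J}(\xi_j^*)^2}{\ell_jz}.
\end{equation}
Also $E(\xi_j^*)^4\le C(J-j+1)z^4$. Iterating (\ref{eq:taylor}) and using (\ref{eq:trunc}), we obtain
\begin{equation}\label{eq:linear}
\sqrt\nu\{\hat y_0-\theta^*(P)\}=\Lambda+\rho,\qquad\Lambda=\sqrt\nu\sum_{j\le J}p_j\xi_j .
\end{equation}
Here the $p_j$ are non-random convex weights, so that $E\Lambda=0$ and $\sg\Lambda\le C$, while
\[
(E\rho^2)^{1/2}\le\tau_J:=C\sum_{j<J}2^{j-J}\sqrt{J-j+1}\,/\ell_j\to0\quad\text{as }J\to\infty .
\]

We also need a tail bound. For $x\ge1$, a union bound shows that with probability at least $1-4e^{-x^2}$ we have $\xi_j^*\le Cz\sqrt{x^2+J-j}$ for all $j$. Iterate (\ref{eq:taylor}) only over $j<i$, where $i=\max(0,J-\lceil x^2\rceil)$. On this event $|\hat y_i-y_i|\le Czx$ and $\sum_{j<i}|\rho_j|\le Cz\sum_{l\ge1}l2^{-l}$. The remaining term $\sum_{j<i}p_j\xi_j$ has sub-Gaussian norm at most $Cz$. With (\ref{eq:trunc}), this gives
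\begin{equation}\label{eq:batchtail}
\sg{\hat y_0-\theta^*(P)}\le Cz .
\end{equation}

Suppose that (\ref{eq:hyp}) holds with $b=0$. Then every $F_j$ fixes $\theta$, and the argument for (\ref{eq:trunc}) gives $|y_j-\theta|\le2z/\ell_{J-1}$ for all $j\le J$. Once $\ell_{J-1}\ge4$, it follows that $|y_{j+1}-g_j|\le z/2+z_{j+2}/2\le z_{j+2}$ for $j\le J-2$. For these $j$ we have $w_j=1$ and $p_j=0$. Therefore
\begin{equation}\label{eq:batchvar}
\sd(\Lambda)\le\max_{j\in\{J-1,J\}}\sqrt{n_j}\,\sd(G_{n_j}).
\end{equation}

\medskip
\emph{Step 4: the interval.} Given $n$ units in total, choose $\nu\to\infty$ so that $B=\lfloor n/\nu\rfloor\to\infty$ slowly enough that $B\tau_J^2\to0$. Compute $\hat y_0$ on $B$ disjoint batches. Let $\hat\theta_n$ be the average of these values, let $\tilde\sigma_n^2$ be $\nu$ times their sample variance, and put $\sigma_n(P)=\sd(\Lambda)\le C$. The fraction of unused observations tends to zero.

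By (\ref{eq:linear}), $\sqrt{B\nu}\{\hat\theta_n-\theta^*(P)\}$ equals $B^{-1/2}$ times a sum of $B$ independent copies of $\Lambda$, up to an error with $L_2$ norm at most $\sqrt B\tau_J$. Together with (\ref{eq:batchtail}), this gives (H1). As $E\Lambda^4\le C$, Lyapunov's theorem gives (H2), and Chebyshev's inequality gives $\tilde\sigma_n-\sigma_n(P)\to0$ in probability. Both statements are uniform, with bounds that depend only on $B$ and $\tau_J$.

For each fixed $\iota>0$, the interval based on $\tilde\sigma_n+\iota$ thus has coverage at least $0.95-o(1)$ uniformly, including at laws where $\sigma_n(P)$ is close to zero. Taking $\hat\sigma_n=\tilde\sigma_n+\iota_n$, with $\iota_n\to0$ slowly enough, gives (H3). Part (iii) follows from (\ref{eq:Gvar}) and (\ref{eq:batchvar}), because the block sizes involved are at least $\sqrt{n_{J-1}}$. Undoing the rescaling completes the proof. $\Box$

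\section{Proof of Theorem \ref{thm:ate}}

We apply Theorem \ref{thm:general} to the estimator (\ref{eq:T}) divided by $2M$, with $N=d^2$, $\epsilon(k)=k^{-1/4}$ and $c=C_\delta$. This estimator lies in $[-1,1]$ on every data set, so (i) is immediate. For (ii) it suffices to verify (\ref{eq:hyp}) under positivity, with $b=C_\delta\Delta_\cA\Delta_\cB$.

Let $n\ge d^2$ and $H=d\log(en/d^2)$, so that
\begin{equation}\label{eq:H}
1\le H\le2\,\epsilon(n/N)\sqrt n .
\end{equation}
Write $E_t$ for expectation given $O_1,\dots,O_{t-1}$ and $X_t$. Put $u_t=1/\pi_0(X_t)-a_t$ and $v_t=m_0(X_t)-m_t$. For sequences $x$ and $y$, let $\langle x,y\rangle=n^{-1}\sum_t\pi_0(X_t)x_ty_t$, with associated norm $\|\cdot\|$. We have
\[
E_t(1-A_ta_t)=\pi_0(X_t)u_t,\qquad E_t\{A_t(Y_t-m_t)\}=\pi_0(X_t)v_t .
\]
If $U_t$ is the $t$th summand of (\ref{eq:T}), then $E_tU_t=m_0(X_t)-\pi_0(X_t)u_tv_t$. Hence
\begin{equation}\label{eq:decomp}
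T_n-\mu_0=\frac1n\sum_t\{U_t-E_tU_t+m_0(X_t)-\mu_0\}-\langle u,v\rangle .
\end{equation}
The first term is an average of bounded martingale differences. It has mean zero and, by Azuma's inequality, sub-Gaussian norm at most $C_\delta/\sqrt n$.

To bound $\langle u,v\rangle$, apply (\ref{eq:vi}) at $\eta=(1/\pi_0(X_t),m_0(X_t))$, which lies in $\mathcal K$ by positivity. This shows that $\sum_jW_{jt}$ is a supermartingale. There are at most $8e^H$ tests, so $E\sum_jW_{jn}\le8e^H$. Since $|Z_{jt}|\le M|h_t|$ and $|\kappa Z_{jt}|\le1/4$,
\[
\log W_{jn}\ge\sum_t(\kappa Z_{jt}-\kappa^2M^2h_t^2).
\]
By Hoeffding's lemma,
\[
W'_{jn}=\exp\sum_t\{\kappa(E_tZ_{jt}-Z_{jt})-\kappa^2M^2h_t^2\}
\]
has mean at most one. Put $\Xi=2(\kappa n)^{-1}\log\{1+\sum_j(W_{jn}+W'_{jn})\}$. By Markov's inequality, $\Xi\le C_\delta(H+x)/n$ with probability at least $1-e^{-x}$, and so $E\Xi\le C_\delta H/n$. Add $\log W_{jn}$ and $\log W'_{jn}$, and use $\pi_0\ge1/M$. For every test direction $h$, this gives
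\begin{equation}\label{eq:orth}
\max(|\langle h,u\rangle|,|\langle h,v\rangle|)\le\tfrac12\|h\|^2+\Xi .
\end{equation}

Let $\bar\pi$ and $\bar m$ be the elements of the nets closest in $L_2(P)$ to $\pi_0$ and $m_0$, with test directions $h^a$ and $h^m$. Then $u=h^a+e^a$ and $v=h^m+e^m$, where $e^a_t=1/\pi_0(X_t)-1/\bar\pi(X_t)$ and $e^m_t=m_0(X_t)-\bar m(X_t)$. Applying (\ref{eq:orth}) to $\langle h^m,v\rangle=\|h^m\|^2+\langle h^m,e^m\rangle$ gives
\[
\|h^m\|^2\le4\|e^m\|^2+4\Xi,\qquad\|v\|\le3\|e^m\|+2\sqrt\Xi ,
\]
and likewise for $h^a$ and $u$. If $\|e^m\|\le\|e^a\|$, then (\ref{eq:orth}) yields
\begin{equation}\label{eq:product}
|\langle u,v\rangle|\le|\langle u,h^m\rangle|+\|u\|\,\|e^m\|\le6\|e^a\|\,\|e^m\|+4\Xi .
\end{equation}
By symmetry, the final bound also holds when $\|e^a\|\le\|e^m\|$.

The variables $\|e^a\|^2$ and $\|e^m\|^2$ are averages of bounded non-negative i.i.d.\ terms. Their means are at most $M^4(\Delta_\cA+1/n)^2$ and $(\Delta_\cB+1/n)^2$. By (\ref{eq:decomp}), (\ref{eq:product}) and the Cauchy--Schwarz inequality,
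\[
|ET_n-\mu_0|\le C_\delta(\Delta_\cA\Delta_\cB+H/n).
\]
In view of (\ref{eq:H}), this is the second condition in (\ref{eq:hyp}).

An average $Q$ of $n$ i.i.d.\ variables in $[0,1]$ satisfies $Ee^{nQ}\le e^{2nEQ}$. So $Q\le2EQ+x/n$ with probability at least $1-e^{-x}$. For $x\ge1$, it follows that with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:tail}
|\langle u,v\rangle|\le C_\delta\bigl(\Delta_\cA+\sqrt{x/n}\bigr)\bigl(\Delta_\cB+\sqrt{x/n}\bigr)+C_\delta(H+x)/n .
\end{equation}
For $x\le n$, the right side is at most $C_\delta(\Delta_\cA\Delta_\cB+\sqrt{x/n})$. For $x>n$, the latter bound holds because $|\langle u,v\rangle|\le M$. With (\ref{eq:decomp}), this gives the first condition in (\ref{eq:hyp}) and proves (ii).

If $\Delta_\cA=\Delta_\cB=0$, then (\ref{eq:tail}) bounds the $L_2$ norm of $\langle u,v\rangle$ by $C_\delta H/n$. Let $U_t^0$ be $U(m_0,\pi_0)$ evaluated at $O_t$. The first term of (\ref{eq:decomp}) differs from $n^{-1}\sum_t(U_t^0-\mu_0)$ by the average of the martingale differences $U_t-U_t^0-E_t(U_t-U_t^0)$. Since $|U_t-U_t^0|\le C_\delta(|u_t|+|v_t|)$, this average has second moment at most $C_\delta E(\|u\|^2+\|v\|^2)/n\le C_\delta H/n^2$. Therefore
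\[
nE\Bigl(T_n-\frac1n\sum_tU_t^0\Bigr)^2\le C_\delta H^2/n\le C_\delta\,\epsilon(n/N)^2 ,
\]
and (iii) follows from Theorem \ref{thm:general}(iii).

For the ATE, apply Theorem \ref{thm:general} to the difference of the estimators (\ref{eq:T}) for the two arms, divided by $4M$. The tail bound, the bias bound and the last display all carry over by the triangle inequality. $\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Andrews, I., Barnhard, H. and Carlson, J. (2026). True and pseudo-true parameters. arXiv:2604.15563.
\item Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.
\item Avagyan, V. and Vansteelandt, S. (2017). Honest data-adaptive inference for the average treatment effect under model misspecification using penalised bias-reduced double-robust estimation. arXiv:1708.03787.
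\item Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\item Farrell, M. H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. \emph{J. Econometrics} 189, 1--23.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.} 1, 221--233.
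\item Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 257--266.
\item Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.
\item Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. \emph{Ann. Statist.} 47, 3438--3469.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.
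\item Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25; arXiv:2301.12600.
\item Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48, 811--837.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item Vansteelandt, S. and Dukes, O. (2022). Assumption-lean inference for generalised linear model parameters. \emph{J. R. Stat. Soc. B} 84, 657--685.
\item Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \emph{J. Amer. Statist. Assoc.} 110, 1024--1036.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proc. Tenth International Workshop on Artificial Intelligence and Statistics}.
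\item Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\item Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 63--89.
\item Yaari, M. E. (1987). The dual theory of choice under risk. \emph{Econometrica} 55, 95--115.
\end{list}

\end{document}
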